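# Minimizing monotone functions of the completion time distribution in a concurrent open shop

Claude

*Autonomous unpublished manuscript*

## Abstract

We study concurrent open shop scheduling under objectives that depend only on the weighted distribution of the job completion times, and are monotone in that distribution. The primal-dual algorithm of Mastrolilli, Queyranne, Schulz, Svensson and Uhan was designed for the sum of weighted completion times. We show that, without any change, it has the best possible constant performance guarantee for every such objective that satisfies a mild continuity condition, provided that P ≠ NP and the number of machines is part of the input. The guarantee is $(1+p)^{1/p}$ for the power mean of order $p>-1$, and $e$ for the geometric mean. With unit weights, the same schedule is within a factor of 2 of optimal for all monotone symmetric norms at once.

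These guarantees follow from one stochastic dominance inequality. We prove that this inequality also holds for the optimal solutions of every min-sum ordering problem with nondecreasing subadditive costs and additive weights. Finally, we give a combinatorial algorithm for job-dependent costs. Its guarantee is 2 for nonnegative nondecreasing concave costs, and $p+1$ for polynomials of degree at most $p$ with nonnegative coefficients. Both values are best possible unless P = NP.

## 1 Introduction

A concurrent open shop consists of machines $M=\{1,\dots,m\}$ and jobs $N=\{1,\dots,n\}$. Job $j$ has a weight $w_j\ge 0$ and, for each machine $i$, a component of length $p_{ij}\ge 0$. All data are rational, and not all weights are zero. A machine handles one component at a time, while different machines may work on the same job simultaneously. The completion time $C_j$ is the first moment at which no work on job $j$ remains.

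The approximability of $PD\,||\sum w_jC_j$, in which the weighted average of the completion times is minimized, is well understood. Chen and Hall [4], Garg et al. [6] and Leung et al. [16] obtained a guarantee of 2 by sorting the jobs according to the solution of a linear program. Mastrolilli et al. [17] obtained the same guarantee with a primal-dual algorithm that needs only $O(n(m+n))$ operations. No smaller constant is achievable. This was shown under the Unique Games Conjecture by Bansal and Khot [3] and Kumar et al. [15], and under P ≠ NP by Sachdeva and Saket [18].

The average is only one way to summarize how long the jobs wait. One may care about the second moment, the geometric mean, or the average over the slowest five percent. Since the primal-dual algorithm never evaluates the objective, we may ask what it guarantees about the *whole distribution* of the completion times, and how much could be gained by an algorithm tailored to another objective. We show that, in terms of constant worst-case guarantees, nothing can be gained.

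Rules that ignore the objective have mostly been studied on a single machine, for objectives $\sum w_jg(C_j)$. Stiller and Wiese [20] and Höhn and Jacobs [12] analyzed Smith's rule, and Epstein et al. [5] constructed one order that is 4-approximate for all nondecreasing $g$. The closest work to ours is that of Schulz and Verschae [19] on $1\,|\,prec\,|\sum w_jg(C_j)$. They showed that one order has the guarantee

$$\gamma(g)=\sup_{x>0}\ \frac{x\,g(x)}{\int_0^x g(u)\,du}\tag{1}$$

for every nonnegative nondecreasing $g$ (we read $0/0$ as 1). They also gave a $(2+\epsilon)$-approximation algorithm for job-dependent concave costs.

For the concurrent open shop, Kulkarni and Li [14] gave an $O(\log(m\log P))$-approximation algorithm for general job-dependent costs, where $P$ measures the range of the processing times. Random stretching of a time-indexed LP solution, as used by Im et al. [13], can be adapted to one prescribed cost $t^p$, but the resulting schedule depends on $p$. For min-sum set cover, Bansal et al. [2] proved that the greedy algorithm has the best possible guarantee for all $\ell_p$ norms. Guarantees for all symmetric norms at once are usually obtained by doubling [8, 9]. For the completion time problems of Gupta et al. [9], doubling gives the factor 4 for existence and 8 in polynomial time. We are not aware of earlier tight results for nonlinear objectives in the concurrent open shop, apart from the makespan.

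Our results rest on a single property. Draw a job with probability proportional to its weight, and multiply its completion time by an independent random number $U$ that is uniform on $[0,1]$. We call a schedule *dominant* if the result is stochastically no larger than the completion time of a random job in any other schedule.

In Section 2, we associate a constant $\rho(F)$ with each monotone objective $F$, and show that a schedule is dominant if and only if it is $\rho(F)$-approximate for all $F$. We also show that every order minimizing $\sum w_jC_j$ is dominant, even if the maximum machine load is replaced by an arbitrary nondecreasing subadditive set function. In Section 3, we show that the primal-dual algorithm finds a dominant schedule, and we give a new algorithm for job-dependent costs. Both algorithms extend to release dates with preemption, and to precedence constraints on one machine. In particular, the $2+\epsilon$ of [19] becomes 2, with a combinatorial algorithm. In Section 4, we show that no constant below $\rho(F)$ is achievable in the concurrent open shop unless P = NP, for every $F$ that satisfies a continuity condition. The resulting thresholds include the following.

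| Objective | Approximation threshold |
|---|---|
| $\sum w_jg(C_j)$, with $g\ge 0$ continuous and nondecreasing | $\gamma(g)$ |
| Power mean of order $p>-1$, $p\neq0$, including the $\ell_p$ norms | $(1+p)^{1/p}$ |
| Geometric mean | $e$ |
| Power mean of order $p\le -1$, including the harmonic mean | no constant |
| Average over the slowest fraction $q$ of the weight, $0<q\le 1$ | $2$ |

## 2 Dominant schedules

We write $x^+=\max\{x,0\}$ and $a(S)=\sum_{j\in S}a_j$. For random variables, $X\preceq Y$ means that $\Pr[X>t]\le\Pr[Y>t]$ for all $t$. Equivalently, $\mathbb E\,g(X)\le\mathbb E\,g(Y)$ for all bounded continuous nondecreasing $g$. The letters $U$ and $U'$ always denote uniform random variables on $[0,1]$ that are independent of everything else.

### 2.1 Completion time vectors

In a concurrent open shop, the time needed to complete a set $S$ of jobs is

$$f(S)=\max_{i\in M}\sum_{j\in S}p_{ij}.\tag{2}$$

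In this section, $f$ may be any nondecreasing set function with $f(\emptyset)=0$ that is *subadditive*: $f(S\cup T)\le f(S)+f(T)$ for all $S,T\subseteq N$.

A vector $D\in\mathbb R^N_{\ge0}$ is *admissible* if

$$f(\{j:D_j\le t\})\le t\qquad\text{for all }t\ge0.$$

For a permutation $\sigma:\{1,\dots,n\}\to N$, define $C^\sigma$ by

$$C^\sigma_{\sigma(k)}=f(\{\sigma(1),\dots,\sigma(k)\}).$$

This vector is admissible, because each set $\{j:C^\sigma_j\le t\}$ is a prefix of $\sigma$. Conversely, if $D$ is admissible and $\sigma$ sorts the jobs by nondecreasing $D_j$, then $C^\sigma\le D$.

For the function (2), the completion time vector of every feasible schedule, preemptive or not, is admissible. Processing the jobs in the order $\sigma$ on all machines completes each job $j$ by time $C^\sigma_j$. It therefore suffices to compare the vectors $C^\sigma$ with admissible vectors.

### 2.2 Objectives and dominance

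The *profile* $\langle C\rangle$ of a vector $C$ is the random variable $C_j$, where $j$ is drawn with probability $w_j/w(N)$.

A *monotone objective* $F$ assigns a number $F(X)\in[0,\infty)$ to each bounded nonnegative random variable $X$, in such a way that $X\preceq Y$ implies $F(X)\le F(Y)$. In particular, $F(X)$ depends only on the distribution of $X$. The cost of a schedule with completion times $C$ is $F(\langle C\rangle)$. Define

$$\rho(F)=\inf\{\rho\ge1:\ F(X)\le\rho\,F(UX)\text{ for all }X\},\tag{3}$$

with $\rho(F)=\infty$ if there is no such $\rho$.

Our hardness result needs a continuity condition. We call $F$ *regular* if, for every uniformly bounded sequence $X_s$ that converges to $X$ in distribution,

- **(R1)** $\limsup_s F(X_s)\le F(X)$, and
- **(R2)** $\lim_s F(X_s)=F(X)$ if the $X_s$ also have a common positive lower bound.

For $t>0$ and $x\ge0$, let

$$u_t(x)=\Pr[Ux>t]=1-\frac{t}{\max\{x,t\}}.$$

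This function is nondecreasing in $x$, and $x\,u_t(x)=(x-t)^+$.

**Definition 2.1.** A vector $C\in\mathbb R^N_{\ge 0}$ is *dominant* if

$$\sum_{j\in N}w_j\,u_t(C_j)\le w(N\setminus S)\qquad\text{for all }t>0\text{ and }S\subseteq N\text{ with }f(S)\le t.\tag{4}$$

A schedule is dominant if its completion time vector is.

Decreasing the entries of a dominant vector keeps it dominant. The next lemma shows that (4) is exactly the condition for meeting all the guarantees (3) at once.

**Lemma 2.2.** *For $C\in\mathbb R^N_{\ge0}$, the following are equivalent.*

*(a) $C$ is dominant.*

*(b) $U\langle C\rangle\preceq\langle D\rangle$ for every admissible $D$.*

*(c) $F(\langle C\rangle)\le\rho(F)\,F(\langle D\rangle)$ for every admissible $D$ and every monotone objective $F$ with $\rho(F)<\infty$.*

*The equivalence remains true if (c) is restricted to regular objectives.*

*Proof.* The left side of (4) equals $w(N)\Pr[U\langle C\rangle>t]$. Taking $S=\{j:D_j\le t\}$ shows that (a) implies (b); the case $t=0$ follows by right continuity. Conversely, suppose that (b) holds and $f(S)\le t$. Take $D=C^\sigma$ for a permutation $\sigma$ that begins with $S$. Then $w(N)\Pr[\langle D\rangle>t]\le w(N\setminus S)$, which gives (4).

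If (b) holds, then $F(\langle C\rangle)\le\rho(F)F(U\langle C\rangle)\le\rho(F)F(\langle D\rangle)$, which is (c).

Finally, suppose that (b) fails for some $D$. Then there is a bounded continuous nondecreasing $g$ such that

$$\eta=\mathbb E\,g(U\langle C\rangle)-\mathbb E\,g(\langle D\rangle)>0.$$

Define

$$G(X)=\min\big\{\eta,\ (\mathbb E\,g(X)-\mathbb E\,g(\langle D\rangle))^+\big\},\qquad F(X)=\exp\big(G(X)+G(UX)\big).$$

The objective $F$ is monotone and continuous under convergence in distribution, so it is regular. For every $X$,

$$F(X)/F(UX)=\exp\big(G(X)-G(U'UX)\big)\le e^{\eta},$$

and so $\rho(F)\le e^\eta$. On the other hand, $F(\langle D\rangle)=1$ and $F(\langle C\rangle)=e^{2\eta}$. Hence (c) fails. ∎

### 2.3 Guarantees for specific objectives

For $p\ne0$, let $M_p(X)=(\mathbb E\,X^p)^{1/p}$, and let $M_0(X)=\exp(\mathbb E\ln X)$. If $p\le0$ and the expectation diverges, we set $M_p(X)=0$. For $0<q\le1$, the average of the largest fraction $q$ of the distribution of $X$ is

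$$T_q(X)=\min_{\tau\ge0}\Big\{\tau+\frac1q\,\mathbb E(X-\tau)^+\Big\}=\frac1q\int_{1-q}^1Q_X(v)\,dv,$$

where $Q_X$ is the quantile function of $X$.

**Lemma 2.3.**

*(a) If $g\ge0$ is nondecreasing and $F(X)=\mathbb E\,g(X)$, then $\rho(F)=\gamma(g)$. If $g$ is also continuous, then $F$ is regular.*

*(b) Each $M_p$ is regular. We have $\rho(M_p)=(1+p)^{1/p}$ for $p>-1$ with $p\neq0$, $\rho(M_0)=e$, and $\rho(M_p)=\infty$ for $p\le-1$.*

*(c) Each $T_q$ is regular, and $\rho(T_q)=2$.*

*Proof.* (a) For $x>0$ we have $\mathbb E\,g(Ux)=\frac1x\int_0^xg(u)\,du$. Constant random variables therefore show that $\rho(F)\ge\gamma(g)$, and conditioning on $X$ gives the reverse inequality. A continuous $g$ is bounded on bounded intervals, which gives regularity.

(b) By independence, $M_p(UX)=M_p(U)M_p(X)$. In the three cases, $M_p(U)$ equals $(1+p)^{-1/p}$, $1/e$ and $0$, respectively. Regularity is clear for $p>0$, and (R2) is clear for all $p$. On a bounded interval $[0,b]$, the functions $-\ln x$ and $x^p$ with $p<0$ are lower semicontinuous and bounded below. Their expectations are therefore lower semicontinuous under convergence in distribution, which gives (R1) for $p\le0$.

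(c) Jensen's inequality gives $\mathbb E(UX-\tau)^+\ge\mathbb E(X/2-\tau)^+$, so $T_q(UX)\ge T_q(X)/2$. Equality holds if $X$ is 1 with probability $q$ and 0 otherwise. Convergence in distribution implies that the quantile functions converge almost everywhere, so regularity follows by bounded convergence. ∎

**Corollary 2.4.** *Suppose that all weights are equal, $C$ is dominant, and $D$ is admissible. Then $\|C\|\le2\|D\|$ for every monotone symmetric norm on $\mathbb R^N$.*

*Proof.* The sum of the $\ell$ largest entries of $C$ is $\ell\,T_{\ell/n}(\langle C\rangle)$. By Lemmas 2.2 and 2.3(c), it is at most the corresponding sum for $2D$, for every $\ell$. Every monotone symmetric norm respects this weak majorization; see [7]. ∎

A guarantee of 2 for $\sum w_jC_j$ does not imply dominance. In fact, the LP-based algorithm of [4, 6, 16] does not always produce a dominant schedule.

**Example 2.5.** That algorithm sorts the jobs by an optimal solution of the linear program that minimizes $\sum w_jC_j$ subject to

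$$\sum_{j\in S}p_{ij}C_j\ge\frac12\sum_{j\in S}p_{ij}^2+\frac12\Big(\sum_{j\in S}p_{ij}\Big)^2\qquad\text{for all }i\in M,\ S\subseteq N.$$

Let every job have length $2/(n+1)$ on one shared machine. In addition, give each job a private machine, on which job $n$ has length $1+\epsilon$ and every other job has length 1. Job $n$ has weight 1, and the others have weight $\epsilon/n$.

The private machines force $C\ge(1,\dots,1,1+\epsilon)$. This vector also satisfies the constraints of the shared machine, because $2s/(n+1)\ge2s(s+1)/(n+1)^2$ for $s\le n$. It is therefore the unique optimal solution.

The algorithm places job $n$ last, where it completes no earlier than $2n/(n+1)$. If job $n$ is placed first, it completes at time $1+\epsilon$. In both schedules, all other jobs complete in $[1,2]$. As $n\to\infty$ and $\epsilon\to0$, the ratio of the two costs tends to 2 for every $M_p$. For $p>1$, this exceeds $(1+p)^{1/p}$.

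### 2.4 Existence of dominant orders

The best sets $S$ in (4) for different values of $t$ need not be nested, so it is not obvious that a dominant order exists. We show that one always does, and that the linear objective finds it.

**Theorem 2.6.** *Let $f$ be nondecreasing and subadditive, with $f(\emptyset)=0$. If $\sigma$ minimizes $\sum_jw_jC_j^\sigma$ over all permutations, then $C^\sigma$ is dominant.*

*Proof.* Write $C=C^\sigma$, and fix $t>0$ and $S$ with $f(S)\le t$. For each $z\ge t$, the set $P_z=\{j:C_j\le z\}$ is a prefix of $\sigma$. Form a new permutation that lists first $P_z\cap S$, then $P_z\setminus S$, and then $N\setminus P_z$, each in the order of $\sigma$. Let $C'$ be its vector. We compare the old and the new prefix ending at a job $j$.

1. If $j\in P_z\cap S$, the new prefix is contained both in $S$ and in the old prefix. Hence $C'_j\le\min\{C_j,t\}$.
2. If $j\in P_z\setminus S$, the new prefix is contained in the union of $S$ and the old prefix. Hence $C'_j\le C_j+t$.
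3. If $j\notin P_z$, the two prefixes are the same set. Hence $C'_j=C_j$.

Since $\sigma$ is optimal, it follows that

$$\sum_{j\in P_z\cap S}w_j(C_j-t)^+\le t\sum_{j\in P_z\setminus S}w_j\qquad\text{for all }z\ge t.$$

Multiply by $z^{-2}$ and integrate over $z\in[t,\infty)$. Job $j$ appears exactly when $z\ge\max\{C_j,t\}$, so

$$\sum_{j\in S}w_j\frac{(C_j-t)^+}{\max\{C_j,t\}}\le\sum_{j\notin S}w_j\frac{t}{\max\{C_j,t\}}.$$

In other words, $\sum_{j\in S}w_ju_t(C_j)\le\sum_{j\notin S}w_j(1-u_t(C_j))$, which is (4). ∎

Every optimal schedule for $PD\,||\sum w_jC_j$ is therefore dominant. Indeed, sorting its completion times gives an optimal permutation whose vector agrees with them on all jobs of positive weight.

Theorem 2.6 also applies when $f(S)$ is, for example, the length of a shortest metric tour through a depot and $S$, or the number of bins needed to pack $S$. For each such function, Corollary 2.4 gives one order whose vector of prefix costs is 2-approximate for all monotone symmetric norms. Happach et al. [11] studied min-sum ordering with subadditive costs for the linear objective.

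## 3 Combinatorial algorithms

Theorem 2.6 does not give an efficient algorithm, because the linear problem is NP-hard. In this section, we use an additional property of the function (2).

A *supporting vector* of $J\subseteq N$ is a vector $a\in\mathbb R^N_{\ge0}$ that vanishes outside $J$ and satisfies

$$a(J)=f(J),\qquad a(S)\le f(S)\quad\text{for all }S\subseteq J.\tag{5}$$

Since $f$ is nondecreasing, the inequality then holds for all $S\subseteq N$. In a concurrent open shop, we choose a machine $i$ on which $J$ has maximum load, and set $a_j=p_{ij}$ for $j\in J$.

We assume that $f(\{j\})>0$ for all $j$. Any other job can be placed first. It then completes at time 0 and delays no job, so all guarantees below are preserved.

### 3.1 The primal-dual algorithm

In this notation, the algorithm of [17] reads as follows.

**Algorithm 3.1** (Mastrolilli et al. [17]).

1. Set $J\leftarrow N$ and $\bar w\leftarrow w$.
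2. For $k=n,n-1,\dots,1$:
   - a. Let $L_k=f(J)$, and let $a^k$ be a supporting vector of $J$.
   - b. Let $\theta_k=\min\{\bar w_j/a^k_j:a^k_j>0\}$, and let $\sigma(k)$ be a job attaining the minimum.
   - c. Set $\bar w\leftarrow\bar w-\theta_ka^k$ and $J\leftarrow J\setminus\{\sigma(k)\}$.

Let $J_k=\{\sigma(1),\dots,\sigma(k)\}$ denote the set $J$ at the start of iteration $k$. Then $C^\sigma_{\sigma(k)}=L_k$, and $0<L_1\le\dots\le L_n$. In [17], the numbers $\theta_k$ form a dual solution that bounds the optimal value of $\sum w_jC_j$. We use the same numbers to bound the unfinished weight at each time $t$.

**Theorem 3.2.** *The permutation computed by Algorithm 3.1 gives a dominant schedule. Hence, in $O(n(m+n))$ operations, the algorithm finds one schedule for the concurrent open shop that is $\rho(F)$-approximate for every monotone objective $F$ with $\rho(F)<\infty$. With unit weights, this schedule is also 2-approximate for every monotone symmetric norm.*

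*Proof.* Step 2b keeps $\bar w$ nonnegative, so $\theta_k\ge0$ for all $k$. A job leaves $J$ with adjusted weight zero, and this weight does not change afterwards. Therefore

$$w=\sum_{k=1}^n\theta_ka^k.$$

Write $C=C^\sigma$, and fix $t>0$ and $S$ with $f(S)\le t$. Then

$$
\begin{aligned}
\sum_{j\in N}w_ju_t(C_j)&=\sum_{k=1}^n\theta_k\sum_{j\in J_k}a^k_j\,u_t(C_j)\\
&\overset{\text{(i)}}{\le}\sum_{k=1}^n\theta_kL_k\,u_t(L_k)=\sum_{k=1}^n\theta_k(L_k-t)^+\\
&\overset{\text{(ii)}}{\le}\sum_{k=1}^n\theta_k\,a^k(N\setminus S)=w(N\setminus S).
\end{aligned}
$$

Inequality (i) uses $a^k(J_k)=L_k$ and $C_j\le L_k$ for $j\in J_k$. Inequality (ii) uses $a^k\ge0$ and $a^k(S)\le f(S)\le t$.

Thus $C$ is dominant, and the guarantees follow from Lemma 2.2 and Corollary 2.4. If the machine loads are maintained, each iteration takes $O(m+n)$ operations. ∎

### 3.2 Job-dependent cost functions

We now minimize $\sum_jg_j(C_j)$, where the cost functions may differ in shape. Fix a nondecreasing function $h:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ with $h(t)>0$ for $t>0$. We assume that

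$$g_j(t)=\varphi_j(h(t)),\qquad\text{where }\varphi_j:\mathbb R_{\ge0}\to\mathbb R_{\ge0}\text{ is concave and nondecreasing.}\tag{6}$$

The choice $h(t)=t$ covers all nonnegative nondecreasing concave costs, and has $\gamma(h)=2$. The choice $h(t)=t^p$ covers all polynomials of degree at most $p$ with nonnegative coefficients, and has $\gamma(h)=p+1$.

The following algorithm builds a lower estimate of each $g_j$. In place of an adjusted weight, it records the smallest gap $s_j$ between $g_j$ and this estimate at the times $L_k$ seen so far. A job is scheduled when its gap reaches zero, even if this happens at a time later than the job's own completion time.

**Algorithm 3.3.**

1. Set $J\leftarrow N$, and set $y_j\leftarrow0$ and $s_j\leftarrow\infty$ for all $j\in N$.
2. For $k=n,n-1,\dots,1$:
   - a. Let $L_k=f(J)$, and let $a^k$ be a supporting vector of $J$.
   - b. For $j\in J$, set $s_j\leftarrow\min\{s_j,\ g_j(L_k)-y_jh(L_k)\}$.
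   - c. Let $\theta_k=\min\{s_j/(a^k_jh(L_k)):a^k_j>0\}$, and let $\sigma(k)$ be a job attaining the minimum.
   - d. For $j\in J$, set $s_j\leftarrow s_j-\theta_ka^k_jh(L_k)$ and $y_j\leftarrow y_j+\theta_ka^k_j$.
   - e. Set $J\leftarrow J\setminus\{\sigma(k)\}$.

**Theorem 3.4.** *If (6) holds and $\gamma(h)<\infty$, then Algorithm 3.3 is a $\gamma(h)$-approximation algorithm for $PD\,||\sum g_j(C_j)$. It uses $O(n(m+n))$ operations, where an evaluation of $h$ or of some $g_j$ counts as one operation.*

*Proof.* Define

$$\pi^k_j(t)=\sum_{l=k}^n\theta_la^l_j\,h(\min\{t,L_l\}),\qquad\pi_j^{n+1}=0.$$

We show by downward induction on $k$ that $\theta_k\ge0$ and that, after Step 2d of iteration $k$, every $j\in J_k$ satisfies

$$s_j=\min_{l\ge k}\big(g_j(L_l)-\pi^k_j(L_l)\big)\ge0,\tag{7}$$

$$g_j(t)\ge\pi^k_j(t)\qquad\text{for all }t\ge0.\tag{8}$$

Both statements hold initially for all jobs, with $k=n+1$ and an empty minimum equal to $\infty$.

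At the start of iteration $k$, we have $\pi_j^{k+1}(L_k)=y_jh(L_k)$, because $L_k\le L_l$ for all $l>k$. After Step 2b, $s_j$ is therefore the minimum of $g_j-\pi_j^{k+1}$ over the times $L_k,\dots,L_n$. This minimum is nonnegative by (8) for $k+1$, so $\theta_k\ge0$. Passing from $\pi_j^{k+1}$ to $\pi_j^k$ adds the same amount $\theta_ka^k_jh(L_k)$ at each of these times. Steps 2c and 2d now give (7).

To obtain (8), consider

$$\psi(z)=\sum_{l=k}^n\theta_la^l_j\min\{z,h(L_l)\},$$

so that $\pi^k_j(t)=\psi(h(t))$. We have $\varphi_j\ge\psi$ at $z=0$, and by (7) also at $z=h(L_k),\dots,h(L_n)$. Between consecutive points of this list, $\psi$ is affine and $\varphi_j$ is concave. Beyond the last point, $\psi$ is constant and $\varphi_j$ is nondecreasing. Hence $\varphi_j\ge\psi$ everywhere, which proves (8).

Next, we bound the cost of the schedule. The job $j=\sigma(k)$ leaves $J$ with $s_j=0$. By (7), there is an index $r\ge k$ with $g_j(L_r)=\pi^k_j(L_r)$. Therefore

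$$g_j(C^\sigma_j)=g_j(L_k)\le g_j(L_r)=\pi^k_j(L_r)\le\sum_{l=k}^n\theta_la^l_jh(L_l).$$

Summing over the jobs and using $a^l(J_l)=L_l$, we get

$$\sum_{j\in N}g_j(C^\sigma_j)\le\sum_{l=1}^n\theta_lL_lh(L_l)\le\gamma(h)\sum_{l=1}^n\theta_l\int_0^{L_l}h(u)\,du.\tag{9}$$

Finally, let $D$ be admissible. Applying (8) to each job in the iteration in which it leaves $J$ gives

$$\sum_{j\in N}g_j(D_j)\ge\sum_{l=1}^n\theta_l\sum_{j\in J_l}a^l_j\,h(\min\{D_j,L_l\}).\tag{10}$$

Fix $l$, sort $J_l$ by nondecreasing $D_j$, and let $A_j$ be the sum of the entries of $a^l$ up to and including job $j$. By (5) and admissibility, $A_j\le\min\{D_j,L_l\}$. The inner sum in (10) is thus at least $\sum_{j\in J_l}a^l_jh(A_j)$, which is an upper Riemann sum for $\int_0^{L_l}h(u)\,du$. Together with (9), this proves the guarantee.

As before, each iteration takes $O(m+n)$ operations. ∎

### 3.3 Release dates and precedence constraints

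The two analyses use the machines only through (5), so they apply to other problems as well. Below, no component of job $j$ may start before its release date $r_j$, and $C_j\ge r_j$. For single-machine problems, we assume positive processing times.

**Theorem 3.5.** *Consider a preemptive concurrent open shop with release dates, or a preemptive single machine with release dates and precedence constraints. In both settings, there are combinatorial polynomial-time algorithms that compute*

*(a) a schedule whose completion times $C$ satisfy $U\langle C\rangle\preceq\langle D\rangle$ for the completion times $D$ of every feasible schedule;*

*(b) a $\gamma(h)$-approximate schedule for $\sum g_j(C_j)$, under the assumptions of Theorem 3.4.*

*If all release dates are zero, these schedules use no preemption.*

*Proof.* Replace each release date by the largest release date of the job and its predecessors. This does not change the set of feasible schedules. Let $\bar S$ denote $S$ together with all its predecessors, so that $\bar S=S$ in the first setting. Set $f(\emptyset)=0$, and otherwise

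$$f(S)=\max_{i\in M,\ v\in\bar S}\Big(r_v+\sum_{j\in\bar S:\ r_j\ge r_v}p_{ij}\Big).\tag{11}$$

This function is nondecreasing. No schedule completes all of $S$ before time $f(S)$, so all feasible completion time vectors are admissible.

We first construct a supporting vector of a nonempty set $J$. Let $(i,v)$ attain the maximum in (11) for $J$. Put $b_j=p_{ij}$ for $j\in\bar J$ with $r_j\ge r_v$, put $b_j=0$ otherwise, and then add $r_v$ to $b_v$. Thus $b(\bar J)=f(J)$.

For nonempty $S\subseteq J$, we have $b(\bar S)\le f(S)$. If $v\in\bar S$, this is immediate from (11). Otherwise $b(\bar S)\le\sum_{j\in\bar S}p_{ij}$, and this is at most the term of (11) given by a job of $\bar S$ with the smallest release date.

Now assign each $j\in\bar J$ to one job of $J$ that equals or succeeds $j$. Let $a_{j'}$ be the total $b$-value assigned to $j'$. Then $a(J)=f(J)$ and $a(S)\le b(\bar S)\le f(S)$, which is (5). The existence of supporting vectors also implies that $f$ is subadditive. We may therefore run Algorithms 3.1 and 3.3, and their analyses apply.

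It remains to complete each job $\sigma(k)$ by time $f(J_k)$. Build a priority list by appending, for $k=1,\dots,n$, the unlisted jobs of $\bar J_k$ in an order consistent with the precedence constraints. Each machine always processes the released unfinished component of highest priority. This respects the precedence constraints, because a predecessor has higher priority and is released no later than its successor.

Fix $k$ and a machine $i$ on which $\bar J_k$ has positive load. Consider the last maximal interval during which this machine works on $\bar J_k$. These jobs have priority over all others. Hence the interval begins at a release date $r_v$ with $v\in\bar J_k$, and it contains only components released at $r_v$ or later. By (11), it ends by time $f(J_k)$. Since also $r_{\sigma(k)}\le f(J_k)$, job $\sigma(k)$ completes by time $f(J_k)$. ∎

In particular, $1\,|\,prec\,|\sum g_j(C_j)$ with nonnegative nondecreasing concave costs has a combinatorial 2-approximation algorithm.

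## 4 Hardness of approximation

In this section, we show that the guarantee of Theorem 3.2 is optimal for each regular objective separately. We use the translation of hypergraphs into concurrent open shops from [17]. As in the results for the linear objective [3, 18], we apply it to hypergraphs with a nearly balanced coloring. The form we need is due to Guruswami and Lee. A set of vertices is *independent* if it contains no hyperedge.

**Theorem 4.1** (Guruswami and Lee [10]). *For all integers $Q,k\ge2$ and every $\epsilon>0$, it is NP-hard to distinguish between the following two cases for a $Qk$-uniform hypergraph $(V,E)$:*

*(i) $V$ can be colored with $k$ colors so that every hyperedge contains at least $Q-1$ vertices of each color;*

*(ii) every independent set has fewer than $\epsilon|V|$ vertices.*

We first show that, up to small errors, it is hard to tell whether the best achievable profile is $UX$ or $X$, for any prescribed $X$.

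**Lemma 4.2.** *Let $X$ be a uniformly random entry of a fixed list $x_1,\dots,x_s$ of positive rationals. Let $k\ge2$ be an integer, and let $\epsilon\in(0,1)$ be rational. Let $B_\epsilon$ be independent of $X$, and equal to $1/k^2$ with probability $\epsilon$ and to $1$ otherwise. For concurrent open shops with unit weights, it is NP-hard to distinguish between the following two cases:*

*(i) some schedule satisfies $\langle C\rangle\preceq(U+2/k)X$;*

*(ii) every schedule satisfies $\langle C\rangle\succeq B_\epsilon X$.*

*Proof.* Let $(V,E)$ be an instance of the problem in Theorem 4.1 with $Q=k$. For each $b=1,\dots,s$, create a separate copy of the following shop. There is a job for each vertex and a machine for each hyperedge. A job has length $x_b/k^2$ on the machines of the hyperedges that contain it, and on one private machine. It has length zero everywhere else.

Suppose that case (i) of Theorem 4.1 holds. Number the color classes $V_1,\dots,V_k$ by nonincreasing size, and process them in this order on every machine. The number of vertices of a hyperedge that lie in $V_1\cup\dots\cup V_\ell$ is at most

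$$k^2-(k-\ell)(k-1)\le k(\ell+1).$$

In copy $b$, the jobs of $V_\ell$ therefore complete by time $x_b(\ell+1)/k$.

The first $\ell$ classes contain at least a fraction $\ell/k$ of the vertices. Hence the class index of a uniformly random vertex is stochastically at most $\lceil kU\rceil\le kU+1$. A uniformly random job consists of an independent choice of a copy and a vertex, so $\langle C\rangle\preceq(U+2/k)X$.

Now suppose that case (ii) of Theorem 4.1 holds, and consider any schedule. Every hyperedge machine of copy $b$ has load $x_b$. The jobs of this copy that complete strictly before $x_b$ thus form an independent set, and make up less than a fraction $\epsilon$ of the copy. Because of the private machines, none of them completes before $x_b/k^2$. Hence $\langle C\rangle\succeq B_\epsilon X$. ∎

**Theorem 4.3.** *Let $F$ be a regular monotone objective, and let $\alpha$ be a constant with $1\le\alpha<\rho(F)$. Unless P = NP, there is no polynomial-time $\alpha$-approximation algorithm for minimizing $F(\langle C\rangle)$ in a concurrent open shop in which the number of machines is part of the input. This holds even when all jobs have unit weight.*

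*Proof.* By (3), there is a bounded random variable $Y\ge0$ with $F(Y)>\alpha F(UY)$. We first replace $Y$ by a random variable of the form required in Lemma 4.2. For $s\ge1$, let $Y_s$ be a uniformly random entry of the list

$$x_b=\frac{\lfloor s\,Q_Y(b/s)\rfloor+1}{s},\qquad b=1,\dots,s,$$

where $Q_Y(1)$ is the essential supremum of $Y$. The $Y_s$ are uniformly bounded, satisfy $Y_s\succeq Y$, and converge to $Y$ in distribution. By monotonicity and (R1),

$$F(Y_s)\ge F(Y)\qquad\text{and}\qquad\limsup_sF(UY_s)\le F(UY).$$

So $X=Y_s$ satisfies $F(X)>\alpha F(UX)$ for some $s$, which we now fix.

Applying (R1) again, we can fix $k\ge2$ with $F(X)>\alpha F((U+2/k)X)$. As $\epsilon\to0$, the variables $B_\epsilon X$ converge to $X$ in distribution, and they are bounded below by $\min_bx_b/k^2>0$. By (R2), we can fix a rational $\epsilon\in(0,1)$ with

$$F(B_\epsilon X)>\alpha\,F\big((U+2/k)X\big).\tag{12}$$

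Run an $\alpha$-approximation algorithm on an instance from Lemma 4.2, and let $C$ be the completion times of its schedule. In case (i), inequality (12) gives $F(\langle C\rangle)<F(B_\epsilon X)$, so the relation $\langle C\rangle\succeq B_\epsilon X$ fails. In case (ii), this relation holds. Since $B_\epsilon X$ is a fixed distribution with finitely many rational values and rational probabilities, the relation can be tested in polynomial time, without evaluating $F$. This distinguishes the two cases. ∎

Theorems 3.2 and 4.3, together with Lemma 2.3, establish the table in Section 1. Taking $g_j=h$ for all $j$ shows that the guarantee of Theorem 3.4 is also best possible for every continuous $h$, unless P = NP. We make no claim of optimality for the single-machine results in Theorem 3.5.

## 5 Conclusion

For every regular monotone objective $F$, the approximation threshold of the concurrent open shop is the smallest constant $\rho\ge1$ with $F(X)\le\rho F(UX)$ for all $X$, assuming that P ≠ NP. If there is no such constant, then no constant guarantee is possible. One schedule meets all these thresholds, and the primal-dual algorithm of Mastrolilli et al. computes it. The property responsible for this is shared by the exact minimizers of the weighted sum, for every nondecreasing subadditive cost function.

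Two questions remain. First, Theorem 2.6 is not constructive, and it would be useful to know which subadditive functions without supporting vectors still allow a dominant order to be found efficiently. Second, our lower bounds are computational. We do not know the smallest factor within which some schedule, found without any limit on running time, approximates all monotone symmetric norms at once.
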